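\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[body={16cm,24cm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypo}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathcal P}
\newcommand{\F}{\mathrm F}
\newcommand{\V}{\mathrm V}
\newcommand{\D}{\mathcal D}
\newcommand{\HF}{\mathcal H_{\F}}
\newcommand{\mm}{\mathsf m_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\Bx}{\mathrm{Box}}
\allowdisplaybreaks

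\title[Reachability via the squared Wasserstein distance]{Reachability for nonholonomic multiagent systems via the squared Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the squared Euclidean Wasserstein distance to a target is a Lyapunov function for a crowd of nonholonomic agents. For one such agent, descent of the distance to a point gets stuck. For smooth, driftless, bracket generating agents and an absolutely continuous target, we show that the crowd never gets stuck and that descent converges narrowly. If the target density is bounded above and below on a smooth bounded connected domain with noncharacteristic boundary, we compute the optimal local exponential rate, allowing Lipschitz interactions which keep the target at equilibrium. It equals the rate at which a single agent can approach the domain. On the flat torus, for driftless agents and densities bounded above and below, descent reaches the target in finite time, with the optimal worst-case exponent in the equiregular case. The rates come from a sharp subelliptic inequality for semiconcave functions.
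\end{abstract}

\maketitle

\section{Introduction}

A large population of indistinguishable agents is commonly described by a curve $t\mapsto\mu_t$ in the Wasserstein space $\prob_2(\R^d)$. Its motion can be read at two levels.

\emph{- Microscopic level.} An agent obeys $\dot x(t)\in\F(x(t),\mu_t)$, where $\F$ is a set-valued map.

\emph{- Macroscopic level.} The crowd obeys
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0,\qquad v_t(x)\in\F(x,\mu_t)\quad\text{for a.e. $t$ and $\mu_t$-a.e. $x$.}
\end{equation}

Cavagnari and Quincampoix \cite{CQ} study the reachability of a target $\bar\nu$ for \eqref{eq:CE} by means of Lyapunov functions, defined through a Hamilton-Jacobi inequality (cf.\ also \cite{AV,Vo}). In both of their examples the candidate is
\[
\V(\nu):=\tfrac12W_2^2(\nu,\bar\nu).
\]
In the first example the agents can move in every direction. In the second they have no control, and the candidate does not in fact work (Remark \ref{rmk:CQ}).

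\medskip

Our goal is to understand the intermediate case: \emph{can $\V$ be a Lyapunov function when the agents have fewer controls than states?} The model is
\begin{equation}\label{eq:driftless}
\dot x=\sigma(x)u=\sum_{i=1}^mu_iX_i(x),\qquad |u|\le1,
\end{equation}
with smooth bracket generating fields $X_i$. For one agent the answer is no. If $m<d$ and the fields are independent at $\bar x$, then $\sigma(x)^\top(\bar x-x)$ vanishes on a submanifold of dimension $d-m$ through $\bar x$, and there no control decreases $|x-\bar x|^2$ to first order. This is the difficulty of parallel parking. By Brockett's theorem \cite{Br}, no other smooth Lyapunov function exists either.

It is known that densities can be steered under such constraints. Khesin and Lee \cite{KL} prove a nonholonomic Moser theorem, and optimal transport for the sub-Riemannian cost is developed in \cite{AL,FR}. Elamvazhuthi and Berman \cite{EB} stabilize densities by hypoelliptic diffusions, exponentially in $L^2$ for square integrable initial densities and targets bounded above and below. Kim, Ibrahim and Chung \cite{KIC} stabilize a class of axisymmetric laws for Brockett's integrator. Our question concerns instead a prescribed function, which ignores the constraints, and its decrease at \emph{every} measure. In practice it asks whether the following greedy rule succeeds: compute the Euclidean optimal matching, let each agent approach its partner as fast as it can, and recompute the matching. To our knowledge this has not been studied.

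\medskip

The main results are the following.
\begin{enumerate}
\item For \eqref{eq:driftless}, with globally Lipschitz fields and any absolutely continuous $\bar\nu$, almost every agent which is not already at its partner can approach it to first order. Descent of $\V$ converges narrowly to $\bar\nu$ from every initial measure (Theorems \ref{thm:nocrit} and \ref{thm:weak}).
\item Let $\bar\nu$ have a density bounded above and below on a smooth bounded connected domain $\Omega$ with noncharacteristic boundary. Then the optimal exponential rate of $\V$ near $\bar\nu$ is exactly the optimal rate of $\frac12\mathrm{dist}^2(\cdot,\Omega)$ for one agent driven by $\F(\cdot,\bar\nu)$. Lipschitz drifts and interactions which keep $\bar\nu$ at equilibrium are allowed (Theorem \ref{thm:local}). For \eqref{eq:driftless}, $\V$ is a global Lyapunov function with a linear rate if and only if this number is positive (Theorem \ref{thm:global}). Two controls can be enough in every dimension.
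\item For \eqref{eq:driftless} on the flat torus, with a target density bounded above and below, descent reaches $\bar\nu$ in finite time. For equiregular fields of step $s$ and homogeneous dimension $Q$, the time is at most $C\,W_2(\mu_0,\bar\nu)^{2/(2s+Q)}$, and no control strategy has a better worst-case exponent (Theorem \ref{thm:torus}).
\end{enumerate}

There are two ingredients. The first is the symmetry of the derivative of an optimal map. It forces a displacement orthogonal to two fields to be orthogonal, almost everywhere, to their bracket. This adapts the mechanism which makes the characteristic set of a hypersurface negligible \cite{De,Ba}. The second is the inequality
\[
\int_\Omega\min\{1,|\nabla\phi|\}^{2-1/s}\dd y\le C\int_\Omega|\sigma^\top\nabla\phi|\dd y
\]
for semiconcave $\phi$, on the domains above, where $s$ is the step (Theorem \ref{thm:subell}). Its exponent is smaller than $2$, so it absorbs the quadratic errors caused by Lipschitz terms. Its proof combines the classical commutator flows \cite{Ho,NSW} with a one-dimensional covering argument in the spirit of \cite{BVY}.

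\medskip

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:HJ} reduces the Hamilton-Jacobi inequality for $\V$ to an inequality on optimal plans, and Section \ref{sec:brackets} presents the two ingredients. The reachability results are in Section \ref{sec:reach} and examples in Section \ref{sec:examples}. Appendix \ref{app:descent} constructs descent trajectories and Appendix \ref{app:subell} proves the subelliptic inequality.

\section{Preliminaries and settings}\label{sec:prelim}

\subsection{The Wasserstein metric}
We follow \cite{AGS}. We write $\Gamma(\nu,\nu')$ for the set of couplings, $\weakto$ for narrow convergence, and $\mm(\nu):=W_2(\nu,\delta_0)$. Unless otherwise stated, the target $\bar\nu\in\prob_2(\R^d)$ is \emph{absolutely continuous}.

By Brenier's theorem, each $\nu\in\prob_2(\R^d)$ has a unique optimal plan $\pi_\nu\in\Gamma(\nu,\bar\nu)$. It has the form $\pi_\nu=(\nabla\psi,\id)_\sharp\bar\nu$, where $\psi$ is convex and finite on an open convex set of full $\bar\nu$-measure. We call $\phi(y):=\frac12|y|^2-\psi(y)$ the \emph{potential} of $\nu$. We denote by $x$ the position of an agent, by $y$ its partner and by $p:=y-x$ the displacement, so that $p=\nabla\phi(y)$ for $\pi_\nu$-a.e.\ $(x,y)$. At each point $y$ of differentiability,
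\begin{equation}\label{eq:semiconc}
\phi(z)\le\phi(y)+\langle\nabla\phi(y),z-y\rangle+\tfrac12|z-y|^2\qquad\text{for all }z.
\end{equation}

If $\nu_n\weakto\nu$ and $\mm(\nu_n)$ is bounded, then $\pi_{\nu_n}\weakto\pi_\nu$, by uniqueness and \cite[Proposition 7.1.3]{AGS}. If $\nu_n\to\nu$ in $W_2$, the second moments of the plans converge too, hence $\pi_{\nu_n}\to\pi_\nu$ in $W_2$.

\subsection{Trajectories of the control system}
The following assumption from \cite{CQ} is in force whenever $\F$ appears.

\begin{hypo}\label{hyp:F}
The map $\F:\R^d\times\prob_2(\R^d)\rightrightarrows\R^d$ has nonempty compact convex values. It is $L$-Lipschitz from the metric $|x-x'|+W_2(\nu,\nu')$ to the Hausdorff metric.
\end{hypo}

Set $h(x,\nu,p):=\max_{v\in\F(x,\nu)}\langle v,p\rangle$ and $K_\F:=\max_{v\in\F(0,\delta_0)}|v|$. Then
\begin{gather}
|h(x,\nu,p)-h(x',\nu',p)|\le L\big(|x-x'|+W_2(\nu,\nu')\big)|p|,\label{eq:hlip}\\
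|v|\le K_\F+L|x|+L\,\mm(\nu)\qquad\text{for all }v\in\F(x,\nu).\label{eq:growth}
\end{gather}
An \emph{admissible trajectory} is a locally absolutely continuous curve in $\prob_2(\R^d)$ which solves \eqref{eq:CE} in the sense of distributions for some Borel field $v$. The target is \emph{weakly} (resp.\ \emph{strongly}) \emph{asymptotically reachable} if from every $\mu_0$ some admissible trajectory converges to it narrowly (resp.\ in $W_2$).

\subsection{Bracket generating fields}
Let $X_1,\dots,X_m$ be $C^\infty$ vector fields. We denote by $\sigma(x)$ the matrix with columns $X_i(x)$ and by $\B$ the closed unit ball of $\R^m$. The support function of $\sigma(x)\B$ is $p\mapsto|\sigma(x)^\top p|$. We write $[X,Y]:=DY\,X-DX\,Y$, and $e^{tX}$ for the flow of $X$.

Let $n_k(x)$ be the dimension of the span at $x$ of the iterated brackets of length at most $k$, where the $X_i$ have length one and $n_0=0$. We say that $\sigma$ is \emph{bracket generating at $x$} if $n_k(x)=d$ for some $k$; the least such $k$ is the \emph{step} at $x$. It is \emph{bracket generating} if this holds at every point. It is \emph{equiregular} if moreover each $n_k$ is constant. Its \emph{homogeneous dimension} is then $Q:=\sum_kk(n_k-n_{k-1})$.

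\section{Hamilton-Jacobi inequality for the squared distance}\label{sec:HJ}

We first recall the notions used in \cite{CQ}. A field $u\in L^2_\nu$ is an \emph{optimal displacement} from $\nu$ if $u=\lambda(T-\id)$ for some $\lambda>0$ and some optimal transport map $T$ from $\nu$. It belongs to $\partial^-_\delta U(\nu)$ if in addition, for all $\nu'$ and all $\gamma\in\Gamma(\nu,\nu')$,
\[
U(\nu')-U(\nu)\ge\int\langle u(x),x'-x\rangle\dd\gamma-\delta\Delta_\gamma+o(\Delta_\gamma),\qquad\Delta_\gamma^2:=\int|x'-x|^2\dd\gamma.
\]
The Hamiltonian is $\HF(\nu,u):=\int\min_{v\in\F(x,\nu)}\langle u(x),v\rangle\dd\nu(x)$.

\begin{definition}[Lyapunov function]
Let $U:\prob_2(\R^d)\to[0,+\infty)$ be Lipschitz on bounded sets and let $\mathcal U\subset\prob_2(\R^d)$ be open. Then $U$ is a \emph{Lyapunov function for $\F$ on $\mathcal U$ with rate $\varphi$} if, for some $C(\cdot)$ bounded on bounded sets,
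\begin{equation}\label{eq:HJ}
\varphi(U(\nu))+\HF(\nu,u)\le C(\nu)\delta\qquad\text{for all }\nu\in\mathcal U,\ \delta>0,\ u\in\partial_\delta^-U(\nu).
\end{equation}
If $\varphi(r)=\alpha r$, we speak of the \emph{linear rate} $\alpha$. The definition in \cite{CQ} is the case $\mathcal U=\prob_2(\R^d)$.
\end{definition}

We define the \emph{dissipations}
\[
\D_\F(\nu):=\int h(x,\nu,y-x)\dd\pi_\nu,\qquad\D_\sigma(\nu):=\int|\sigma(x)^\top(y-x)|\dd\pi_\nu.
\]
By \eqref{eq:hlip}, \eqref{eq:growth} and the stability of $\pi_\nu$, the functional $\D_\F$ is $W_2$-continuous.

\begin{proposition}\label{prop:HJ}
Let $\varphi$ be continuous. Then $\V$ is a Lyapunov function for $\F$ on $\mathcal U$ with rate $\varphi$ if and only if $\D_\F\ge\varphi(\V)$ on $\mathcal U$.
\end{proposition}

\begin{proof}
Assume $\D_\F\ge\varphi(\V)$ on $\mathcal U$ and fix $\nu\in\mathcal U$. Choose a Borel map $w(x,y)\in\F(x,\nu)$ with $\langle w,y-x\rangle=h(x,\nu,y-x)$. Then $\|w\|_{L^2_{\pi_\nu}}\le C(\nu):=1+K_\F+2L\,\mm(\nu)$. For $\nu_t:=(x+tw)_\sharp\pi_\nu$ we have
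\begin{equation}\label{eq:euler}
\V(\nu_t)\le\frac12\int|x+tw-y|^2\dd\pi_\nu\le\V(\nu)-t\,\D_\F(\nu)+\frac{t^2}2C(\nu)^2.
\end{equation}
If $u\in\partial_\delta^-\V(\nu)$, the coupling $(x,x+tw)_\sharp\pi_\nu$ gives
\[
\V(\nu_t)-\V(\nu)\ge t\,\HF(\nu,u)-t\,C(\nu)\delta+o(t).
\]
Letting $t\to0^+$ we get $\D_\F(\nu)+\HF(\nu,u)\le C(\nu)\delta$, hence \eqref{eq:HJ}.

Conversely, assume \eqref{eq:HJ}. By density and continuity it suffices to consider an absolutely continuous $\nu\in\mathcal U$, for which $\pi_\nu=(\id,T)_\sharp\nu$. Let $\gamma_n\in\Gamma(\nu,\nu_n)$ with $\Delta_{\gamma_n}\to0$. By gluing, take random variables such that $(\xi,\xi_n)$ has law $\gamma_n$ and $(\xi_n,\eta_n)$ has law $\pi_{\nu_n}$. Expanding the square,
\[
\V(\nu_n)=\tfrac12\E|\xi_n-\eta_n|^2\ge\V(\nu)+\E\langle\xi-\eta_n,\xi_n-\xi\rangle.
\]
The laws of $(\xi,\eta_n)$ form a minimizing sequence in $\Gamma(\nu,\bar\nu)$, so they converge to $\pi_\nu$ in $W_2$. Hence $\limsup_n\|\eta_n-T(\xi)\|_{L^2}\le2\|T-\tilde T\|_{L^2_\nu}$ for every bounded continuous $\tilde T$, and $\eta_n-T(\xi)\to0$ in $L^2$. This proves
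\[
\V(\nu')-\V(\nu)\ge\int\langle x-T(x),x'-x\rangle\dd\gamma+o(\Delta_\gamma).
\]
By \cite[Proposition 8.5.2]{AGS}, for each $\delta>0$ there is $\chi\in C_c^\infty(\R^d)$ with $\|\nabla\chi-(\id-T)\|_{L^2_\nu}\le\delta$. The field $\nabla\chi$ is an optimal displacement, because $\frac12|x|^2+\chi/\lambda$ is convex for large $\lambda$. Thus $\nabla\chi\in\partial_\delta^-\V(\nu)$. Since $\HF(\nu,\cdot)$ is continuous on $L^2_\nu$ and $\HF(\nu,\id-T)=-\D_\F(\nu)$, we conclude by letting $\delta\to0$ in \eqref{eq:HJ}.
\end{proof}

\begin{definition}[Descent trajectory]
An admissible trajectory on $[0,+\infty)$ is a \emph{descent trajectory} if
\begin{equation}\label{eq:descent}
\V(\mu_{t_2})+\int_{t_1}^{t_2}\D_\F(\mu_t)\dd t\le\V(\mu_{t_1})\qquad\text{for all }0\le t_1\le t_2.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:descent}
From every $\mu_0\in\prob_2(\R^d)$ there starts a descent trajectory.
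\end{proposition}

The proof, in Appendix \ref{app:descent}, obtains it as a limit of the greedy rule described in the Introduction.

\section{Optimal plans and Lie brackets}\label{sec:brackets}

\subsection{Almost no agent is stuck}

\begin{theorem}\label{thm:nocrit}
Let $\sigma$ be bracket generating, $\bar\nu$ absolutely continuous and $\nu\in\prob_2(\R^d)$. Then
\[
\sigma(x)^\top(y-x)\ne0\qquad\text{for $\pi_\nu$-a.e.\ $(x,y)$ with $x\ne y$.}
\]
In particular, $\D_\sigma(\nu)>0$ for every $\nu\ne\bar\nu$.
\end{theorem}

\begin{proof}
Write $x=\nabla\psi(y)$ and $p=y-\nabla\psi(y)$. For a smooth field $X$ set $g_X(y):=\langle X(x),p\rangle$. We claim that
\begin{equation}\label{eq:claim}
g_{[X,Y]}=0\qquad\text{Lebesgue-a.e.\ on }\{g_X=g_Y=0\}.
\end{equation}
By the theorems of Lebesgue and Alexandrov, almost every point of this set is a density point at which $\nabla\psi$ is differentiable, relative to its domain, with a symmetric derivative $A$. At such a point the differentials of $g_X$ and $g_Y$ vanish. Now $\nabla g_X=A\,DX^\top p+(I-A)X$, with $X$ and $DX$ evaluated at $x$. Therefore
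\[
X=A(X-DX^\top p),\qquad Y=A(Y-DY^\top p).
\]
The symmetry of $A$ gives $\langle X,Y-DY^\top p\rangle=\langle X-DX^\top p,Y\rangle$, that is, $\langle DY\,X-DX\,Y,p\rangle=0$. This is \eqref{eq:claim}.

There are countably many iterated brackets. By induction, at almost every point of $\{g_{X_1}=\dots=g_{X_m}=0\}$ the vector $p$ is orthogonal to all of them at $x$, so $p=0$. Since $\bar\nu$ is absolutely continuous, the statement follows.
\end{proof}

\begin{remark}
Absolute continuity cannot be dropped. In $\R^3$ take the unicycle fields $X_1=(\cos x_3,\sin x_3,0)$ and $X_2=(0,0,1)$. Let $\bar\nu$ be concentrated on the plane $\{x_3=0\}$ and let $\nu$ be its translate by $(0,a,0)$. The translation is the optimal map, and $\sigma(x)^\top(y-x)=0$ for every agent.
\end{remark}

\subsection{A subelliptic inequality for semiconcave functions}

\begin{hypo}\label{hyp:Omega}
The set $\Omega\subset\R^d$ is bounded, open and connected, with $C^\infty$ boundary and unit normal $n$. Moreover:
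\begin{enumerate}
\item $\sigma$ is bracket generating with step at most $s$ at every point of $\overline\Omega$;
\item the boundary is noncharacteristic, i.e.\ $\sigma(y)^\top n(y)\ne0$ for all $y\in\partial\Omega$.
\end{enumerate}
\end{hypo}

Item (2) is a real restriction: it fails for Brockett's integrator in a ball centred at the origin.

\begin{theorem}[Subelliptic inequality]\label{thm:subell}
Assume Hypothesis \ref{hyp:Omega}. There exists $C>0$ such that
\begin{equation}\label{eq:subell}
\int_\Omega\min\{1,|\nabla\phi|\}^{2-1/s}\dd y\le C\int_\Omega|\sigma(y)^\top\nabla\phi(y)|\dd y
\end{equation}
for every locally Lipschitz $\phi:\Omega\to\R$ satisfying \eqref{eq:semiconc} for a.e.\ $y\in\Omega$ and all $z\in\Omega$. The same holds with $\Omega$ replaced by $\T^d=\R^d/\mathbb Z^d$, for periodic $\sigma$ of step at most $s$ everywhere and periodic $\phi$ satisfying \eqref{eq:semiconc} on $\R^d$.
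\end{theorem}

The proof is postponed to Appendix \ref{app:subell}. If the step equals $s$ at some point of $\Omega$, the test functions \eqref{eq:test} below show that the exponent cannot be lowered.

\section{Reachability through the squared distance}\label{sec:reach}

\subsection{Weak asymptotic reachability}

\begin{theorem}\label{thm:weak}
Assume Hypothesis \ref{hyp:F}. Let $\bar\nu$ be absolutely continuous and let $\sigma$ be bracket generating, with $\sigma(x)\B\subset\F(x,\nu)$ for all $(x,\nu)$. Along every descent trajectory, $\V(\mu_t)$ decreases strictly as long as it is positive, and $\mu_t\weakto\bar\nu$ as $t\to+\infty$.
\end{theorem}

\begin{proof}
Since $\D_\F\ge\D_\sigma$, the first assertion follows from \eqref{eq:descent} and Theorem \ref{thm:nocrit}. The trajectory stays in $\mathcal S:=\{\V\le\V(\mu_0)\}$, so by \eqref{eq:growth} it is Lipschitz in time, for $W_2$ and hence for $W_1$.

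The set $\mathcal S$ is narrowly compact, $W_1$ metrizes its narrow topology, and $\D_\sigma$ is narrowly lower semicontinuous on it by the stability of $\pi_\nu$. Thus, for each $\eps>0$, $\D_\sigma$ has a positive lower bound on $\{\nu\in\mathcal S:W_1(\nu,\bar\nu)\ge\eps\}$. If $W_1(\mu_t,\bar\nu)\ge2\eps$ at arbitrarily large times, the trajectory spends an infinite time in this set. This contradicts $\int_0^\infty\D_\sigma(\mu_t)\dd t\le\V(\mu_0)$.
\end{proof}

\subsection{The optimal exponential rate}

\begin{hypo}\label{hyp:target}
The pair $(\Omega,\sigma)$ satisfies Hypothesis \ref{hyp:Omega}, and:
\begin{enumerate}
\item the density of $\bar\nu$ vanishes outside $\Omega$ and lies between two positive constants on $\Omega$;
\item there is a continuous $\bar v:\overline\Omega\to\R^d$, tangent to $\partial\Omega$, such that $\mathrm{div}(\bar v\bar\nu)=0$ in $\R^d$ and $\bar v(y)+\sigma(y)\B\subset\F(y,\bar\nu)$ for all $y\in\overline\Omega$.
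\end{enumerate}
\end{hypo}

Let $\mathcal N:=\{(x,y):x\notin\overline\Omega,\ y\in\overline\Omega,\ |x-y|=\mathrm{dist}(x,\Omega)\}$ and
\[
\alpha_*:=\inf_{(x,y)\in\mathcal N}\frac{2\,h(x,\bar\nu,y-x)}{|x-y|^2}.
\]
This finite-dimensional quantity is the best linear rate in the Lyapunov inequality for $\frac12\mathrm{dist}^2(\cdot,\Omega)$ and the inclusion $\dot x\in\F(x,\bar\nu)$.

\begin{theorem}[Optimal local rate]\label{thm:local}
Under Hypotheses \ref{hyp:F} and \ref{hyp:target},
\[
\liminf_{\nu\to\bar\nu,\ \nu\ne\bar\nu}\ \frac{\D_\F(\nu)}{\V(\nu)}=\alpha_*,
\]
where $\nu\to\bar\nu$ in $W_2$. Hence $\V$ is a Lyapunov function with linear rate $\alpha$ on some neighbourhood of $\bar\nu$ if $\alpha<\alpha_*$, and on no neighbourhood if $\alpha>\alpha_*$.
\end{theorem}

\begin{proof}
The last sentence follows from the formula and Proposition \ref{prop:HJ}.

\emph{Step 1: upper bound.} Let $(x,y)\in\mathcal N$, with $y$ the only point of $\overline\Omega$ nearest to $x$. Such pairs are dense in $\mathcal N$, as one sees by moving $x$ towards $y$. The sets $B_\eps:=\Omega\cap B(x,|x-y|+\eps)$ have positive measure and shrink to $y$. Let
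\[
\nu_\eps:=\bar\nu|_{\Omega\setminus B_\eps}+\bar\nu(B_\eps)\,\delta_x.
\]
The map equal to $x$ on $B_\eps$ and to the identity elsewhere in $\Omega$ is a.e.\ the gradient of the convex function $z\mapsto\max\{\frac12|z|^2,\langle x,z\rangle+c\}$, for a suitable $c$. So it is optimal. Thus $\nu_\eps\to\bar\nu$ and
\[
\frac{\D_\F(\nu_\eps)}{\V(\nu_\eps)}=\frac{2\int_{B_\eps}h(x,\nu_\eps,z-x)\dd\bar\nu(z)}{\int_{B_\eps}|z-x|^2\dd\bar\nu(z)}\longrightarrow\frac{2\,h(x,\bar\nu,y-x)}{|x-y|^2}.
\]
Hence the lower limit is at most $\alpha_*$.

\emph{Step 2: pointwise estimates.} For $(x,y)\in\R^d\times\overline\Omega$ and $p=y-x$, set
\[
k(x,y):=h(x,\bar\nu,p)-\langle\bar v(y),p\rangle.
\]
This function is continuous. By \eqref{eq:hlip} and Hypothesis \ref{hyp:target}(2),
\begin{equation}\label{eq:k1}
k(x,y)\ge|\sigma(y)^\top p|-L|p|^2.
\end{equation}
On $\mathcal N$ the vector $p$ is normal to $\partial\Omega$, so there $k=h(x,\bar\nu,p)$. This gives $\alpha_*\ge-2L$, and $k\ge\frac{\alpha_*}2|p|^2$ on $\mathcal N$. Comparing an arbitrary $y\in\overline\Omega$ with a point nearest to $x$ and using \eqref{eq:growth}, we also get
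\begin{equation}\label{eq:far}
h(x,\bar\nu,p)\ge\tfrac{\alpha_*}2|p|^2-C(1+|p|)\qquad\text{on }\R^d\times\overline\Omega.
\end{equation}
Fix $\beta<\alpha_*/2$, and then $\theta\in(0,1)$ with $(1-\theta)\frac{\alpha_*}2-\theta L>\beta$. Consider the inequality
\begin{equation}\label{eq:k2}
k(x,y)>\beta|p|^2+\theta|\sigma(y)^\top p|.
\end{equation}
It holds on $\mathcal N$, by a convex combination of the two lower bounds on $k$. By \eqref{eq:far}, it also holds whenever $|p|$ is large enough.

\emph{Step 3: long displacements are close to $\mathcal N$.} Let $\nu_n\to\bar\nu$, $\nu_n\neq\bar\nu$, realize the lower limit, and let $\phi_n$ be the potentials. They are locally Lipschitz in $\Omega$, and $\nabla\phi_n\to0$ in $L^2(\Omega)$. By Poincar\'e's inequality, after adding constants, $\phi_n\to0$ in $H^1(\Omega)$. Along a subsequence, $\phi_n\to0$ and $\nabla\phi_n\to0$ pointwise on a dense set $E\subset\Omega$.

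Fix $\lambda\in(0,1]$. We claim that, for large $n$, \eqref{eq:k2} holds at $\pi_{\nu_n}$-a.e.\ pair with $|p|\ge\lambda$. Otherwise it fails, along a subsequence, at pairs $(x_n,y_n)$ with $y_n\in\Omega$, $y_n-x_n=\nabla\phi_n(y_n)$ and $|y_n-x_n|\ge\lambda$. These pairs are bounded by Step 2, so we may assume that they converge to some $(x,y)$. Then $x\ne y$, and \eqref{eq:k2} fails at $(x,y)$. For $z,z'\in E$, \eqref{eq:semiconc} gives
\begin{align*}
\phi_n(z')&\le\phi_n(y_n)+\tfrac12|z'-x_n|^2-\tfrac12|y_n-x_n|^2,\\
\phi_n(y_n)&\le\phi_n(z)+\langle\nabla\phi_n(z),y_n-z\rangle+\tfrac12|y_n-z|^2.
\end{align*}
Adding and passing to the limit, we find $|x-y|^2\le|x-z'|^2+|y-z|^2$. Letting $z\to y$ and using the density of $E$, we get $(x,y)\in\mathcal N$, a contradiction.

\emph{Step 4: short displacements are absorbed.} For large $n$, write $\pi:=\pi_{\nu_n}$, $W:=W_2(\nu_n,\bar\nu)$ and
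\[
I:=\int|\sigma(y)^\top p|\dd\pi,\qquad J:=\int_{\{|p|<\lambda\}}|p|^2\dd\pi.
\]
Theorem \ref{thm:subell} and the bounds on the density give $J\le C_1\lambda^{1/s}I$, with $C_1$ independent of $n$ and $\lambda$. Restrictions of functions in $C_c^\infty(\R^d)$ are dense in $H^1(\Omega)$, so $\int\langle\bar v,\nabla\phi_n\rangle\dd\bar\nu=0$. By \eqref{eq:hlip},
\[
\D_\F(\nu_n)\ge\int k\dd\pi-LW\int|p|\dd\pi.
\]
Using Step 3 where $|p|\ge\lambda$ and \eqref{eq:k1} where $|p|<\lambda$, we have
\[
\int k\dd\pi\ge\beta W^2+\theta I-(L+|\beta|)J.
\]
Moreover $\int|p|\dd\pi\le\sqrt J+W^2/\lambda$, and $LW\sqrt J\le\eps W^2+\frac{L^2}{4\eps}J$ for every $\eps>0$. Altogether,
\[
\D_\F(\nu_n)\ge\Big(\beta-\eps-\frac{LW}\lambda\Big)W^2+\Big[\theta-C_1\lambda^{1/s}\Big(L+|\beta|+\frac{L^2}{4\eps}\Big)\Big]I.
\]
Given $\eps$, choose $\lambda$ so that the square bracket is nonnegative, and let $n\to\infty$. The lower limit is then at least $2(\beta-\eps)$. We conclude by letting $\eps\to0$ and $\beta\to\alpha_*/2$.
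\end{proof}

\begin{theorem}[Strong asymptotic reachability]\label{thm:global}
Assume Hypotheses \ref{hyp:F} and \ref{hyp:target}. Assume also that $\sigma$ is bracket generating on $\R^d$ and that $\sigma(x)\B\subset\F(x,\nu)$ for all $(x,\nu)$. The following are equivalent:
\begin{enumerate}
\item $\alpha_*>0$;
\item for every $R>0$, $\V$ is a Lyapunov function on $\{\V<R\}$ with some linear rate $\alpha_R>0$.
\end{enumerate}
In this case every descent trajectory converges to $\bar\nu$ exponentially in $W_2$, so $\bar\nu$ is strongly asymptotically reachable. If $\F$ does not depend on $\nu$, both conditions are equivalent to:
\begin{enumerate}
\setcounter{enumi}{2}
\item $\V$ is a Lyapunov function on $\prob_2(\R^d)$ with some linear rate $\alpha>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (3) implies (2), and (2) implies (1) by Theorem \ref{thm:local}.

Assume (1) and fix $R$. By \eqref{eq:far} and \eqref{eq:hlip}, there is $M$ such that $h(x,\nu,p)\ge\frac{\alpha_*}4|p|^2$ whenever $\V(\nu)<R$, $y\in\overline\Omega$ and $|p|\ge M$. Since $h\ge0$,
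\begin{equation}\label{eq:tails}
2\V(\nu)\le\frac4{\alpha_*}\D_\F(\nu)+\int\min\{|p|,M\}^2\dd\pi_\nu\qquad\text{if }\V(\nu)<R.
\end{equation}
If (2) fails for this $R$, there are $\nu_n$ with $0<\V(\nu_n)<R$ and $\D_\F(\nu_n)/\V(\nu_n)\to0$. Then $\D_\sigma(\nu_n)\le\D_\F(\nu_n)\to0$. By narrow compactness, lower semicontinuity of $\D_\sigma$ and Theorem \ref{thm:nocrit}, $\nu_n\weakto\bar\nu$. Hence $\pi_{\nu_n}\weakto(\id,\id)_\sharp\bar\nu$, and \eqref{eq:tails} gives $\V(\nu_n)\to0$. This contradicts Theorem \ref{thm:local}, so (2) holds. Taking $R>\V(\mu_0)$, we obtain $\V(\mu_t)\le e^{-\alpha_Rt}\V(\mu_0)$ from \eqref{eq:descent}.

If $\F$ does not depend on $\nu$, then $M$ does not depend on $R$. By \eqref{eq:tails}, $\D_\F\ge\frac{\alpha_*}4\V$ on $\{\V\ge M^2\}$. Together with (2) this gives (3).
\end{proof}

\subsection{Finite time reachability in the periodic case}

In this subsection the state space is $\T^d$, $d\ge2$, the fields $X_i$ are smooth and periodic, and $\F=\sigma\B$. The density of $\bar\nu$ lies between two positive constants.

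Let $\mathcal K$ be the set of periodic $\phi$ with zero mean such that $\frac12|y|^2-\phi$ is convex. By \cite{Co,Mc}, the map $\phi\mapsto\nu:=(\id-\nabla\phi)_\sharp\bar\nu$ is a bijection from $\mathcal K$ onto $\prob(\T^d)$, and $W_2^2(\nu,\bar\nu)=\int|p|^2\dd\bar\nu$ with $p:=\nabla\phi$. Taking $z=y\pm e_j$ in \eqref{eq:semiconc} gives $|\partial_j\phi|\le\frac12$. Gradients of uniformly convergent convex functions converge a.e., so $\mathcal K$ is compact in $H^1$ and the bijection is a homeomorphism. The dissipation
\[
\D(\nu):=\int\big|\sigma(y-p(y))^\top p(y)\big|\dd\bar\nu(y)
\]
is therefore continuous. It is positive for $\nu\ne\bar\nu$, by the proof of Theorem \ref{thm:nocrit} applied to $\psi=\frac12|y|^2-\phi$. Descent trajectories are defined by \eqref{eq:descent} with this $\D$, and they exist by Appendix \ref{app:descent}.

\begin{theorem}[Finite time reachability]\label{thm:torus}
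In this periodic setting the following hold.
\begin{enumerate}
\item Let $1\le q<2$. There is $C$ such that $\int|p|^q\dd\bar\nu\le C\,\D(\nu)$ for all $\nu\in\prob(\T^d)$ if and only if $\sigma$ is bracket generating with step at most $1/(2-q)$ at every point.
\item If $\sigma$ is bracket generating, there are $c>0$ and $\beta\in(0,1)$ such that $\D\ge c\,\V^{1-\beta}$. Every descent trajectory then satisfies $\mu_t=\bar\nu$ for $t\ge\V(\mu_0)^\beta/(c\beta)$.
\item If $\sigma$ is equiregular, with step $s$ and homogeneous dimension $Q$, one can take $\beta=1/(2s+Q)$. This is optimal: there are $c'>0$ and measures $\nu_r\to\bar\nu$, $\nu_r\ne\bar\nu$, such that no admissible trajectory steers $\nu_r$ to $\bar\nu$ in a time less than $c'\V(\nu_r)^{1/(2s+Q)}$.
\end{enumerate}
\end{theorem}

For $s=1$ we have $Q=d$, and the time bound $W_2^{2/(d+2)}$ has the exponent of the $L^\infty$ estimate of Bouchitt\'e, Jimenez and Rajesh \cite{BJR}.

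\begin{proof}
Write $W:=W_2(\nu,\bar\nu)$ and $I:=\int|\sigma(y)^\top p|\dd\bar\nu$, so that $|\D(\nu)-I|\le LW^2$.

\emph{Step 1: sufficiency in (1), and (2).} Let the step be at most $s$ everywhere; by compactness such an $s$ exists when $\sigma$ is bracket generating. Since $p$ is bounded, Theorem \ref{thm:subell} gives
\begin{equation}\label{eq:T1}
\int|p|^{2-1/s}\dd\bar\nu\le CI.
\end{equation}
Taking $z=y-p(y)$ in \eqref{eq:semiconc} yields
\begin{equation}\label{eq:drop}
\tfrac12|p(y)|^2\le\phi(y)-\phi(y-p(y)).
\end{equation}
By Morrey's inequality, $\|p\|_\infty^2\le2\,\mathrm{osc}\,\phi\le C\|p\|_{L^{2d}}\le CW^{1/d}$. With \eqref{eq:T1} this gives
\begin{equation}\label{eq:T2}
W^2\le C\|p\|_\infty^{1/s}I\le CW^{1/(2ds)}I.
\end{equation}
Hence there is $W_0>0$ such that $LW^2\le I/2$, and so $I\le2\D(\nu)$, when $W\le W_0$. On the compact set $\{W\ge W_0\}$, $\D$ has a positive lower bound and $I$ is bounded. Thus
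\begin{equation}\label{eq:T3}
I\le C\,\D(\nu)\qquad\text{for all }\nu.
\end{equation}
Now \eqref{eq:T1} and \eqref{eq:T3} give the inequality in (1) for all $q\ge2-1/s$. Likewise \eqref{eq:T2} and \eqref{eq:T3} give $\D\ge c\V^{1-\beta}$ with $\beta=1/(4ds)$. Along a descent trajectory, $\frac{\mathrm d}{\mathrm dt}\V(\mu_t)^\beta\le-c\beta$ a.e.\ as long as $\V(\mu_t)>0$. This proves (2).

\emph{Step 2: the exponent in (3).} In the equiregular case, small sub-Riemannian balls of radius $r$ have volume comparable to $r^Q$. The Sobolev-Poincar\'e inequality on such balls \cite{FLW}, applied to a finite cover of $\T^d$, gives
\[
\|\phi\|_{L^{Q/(Q-1)}}\le C\|\sigma^\top\nabla\phi\|_{L^1}\le CI
\]
for Lipschitz $\phi$ with zero mean. If $|p(y)|>\lambda$, then \eqref{eq:semiconc} shows that one of the $2d$ points $z=y\pm\lambda e_j/\sqrt d$ satisfies $\phi(y)-\phi(z)\ge\lambda^2/(2d)$. By Chebyshev's inequality, $\bar\nu(\{|p|>\lambda\})\le C(I/\lambda^2)^{Q/(Q-1)}$. We sum over dyadic levels above $\lambda$ and use \eqref{eq:T1} below $\lambda$, to get
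\[
W^2\le C\lambda^{1/s}I+CI^{Q/(Q-1)}\lambda^{-2/(Q-1)}\qquad\text{for all }\lambda>0.
\]
The choice $\lambda=I^{s/(2s+Q-1)}$ gives $W^2\le CI^{(2s+Q)/(2s+Q-1)}$. By \eqref{eq:T3}, $\D\ge c\V^{1-1/(2s+Q)}$.

\emph{Step 3: test measures.} Suppose that $\sigma$ has step exactly $s$ at a point $y_0$. We use privileged coordinates $\zeta$ at $y_0$ \cite{Be,Je}. These are smooth coordinates centred at $y_0$, with integer weights $1\le w_1\le\dots\le w_d=s$. For small $r$ and $\Bx(r):=\{|\zeta_j|\le r^{w_j}\text{ for all }j\}$, they satisfy:
\begin{itemize}
\item $|X_i\zeta_j|\le Cr^{w_j-1}$ on $\Bx(r)$;
\item solutions of \eqref{eq:driftless} starting in $\Bx(r)$ stay in $\Bx(Cr)$ for a time $r$.
\end{itemize}
The volume of $\Bx(r)$ is comparable to $r^{Q_0}$, where $Q_0:=\sum_jw_j$ equals $Q$ in the equiregular case. Fix a nonzero $\chi\in C_c^\infty((-1,1)^d)$ and set
\begin{equation}\label{eq:test}
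\phi_r:=\eps\,r^{2s}\chi\big(\zeta_1/r^{w_1},\dots,\zeta_d/r^{w_d}\big).
\end{equation}
Then $|D^2\phi_r|\le C\eps$. For a small fixed $\eps$, $\phi_r$ is therefore, up to a constant, the potential of a measure $\nu_r$. We have $|\sigma^\top\nabla\phi_r|\le Cr^{2s-1}$ and $|\nabla\phi_r|\le Cr^s$. Differentiating in $\zeta_d$ shows that $|\nabla\phi_r|\ge cr^s$ on a fixed fraction of $\Bx(r)$. Thus
\begin{equation}\label{eq:scales}
\int|\nabla\phi_r|^q\dd\bar\nu\asymp r^{sq+Q_0},\qquad\V(\nu_r)\asymp r^{2s+Q_0},\qquad\D(\nu_r)\le Cr^{2s-1+Q_0}.
\end{equation}

\emph{Step 4: necessity in (1).} Assume the inequality in (1). At a point of step $s$, \eqref{eq:scales} forces $sq\ge2s-1$, that is, $s\le1/(2-q)$. It remains to exclude a point $y_0$ at which $\sigma$ is not bracket generating.

If all $X_i(y_0)$ vanish, the potentials $\eps r^2\chi((y-y_0)/r)$ give $\int|p|^q\dd\bar\nu\asymp r^{q+d}$ and $\D\le Cr^{2+d}$, a contradiction.

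Suppose instead that some $X_i(y_0)\ne0$. Add to the family the fields $fe_1,\dots,fe_d$, where $f$ is smooth, periodic and equal to $|y-y_0|^{2N}$ near $y_0$. This can only increase $\D$, so the inequality persists. Brackets of length at most $2N$ which involve a new field vanish at $y_0$. Bracketing $fe_j$ with $X_i$ exactly $2N$ times gives $(2N)!\,|X_i(y_0)|^{2N}e_j$ at $y_0$. So the enlarged family has step $2N+1$ at $y_0$. Then $2N+1\le1/(2-q)$ for every $N$, which is absurd.

\emph{Step 5: optimality in (3).} Let an admissible trajectory steer $\nu_r$ to $\bar\nu$ in a time $T\le r$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, it is the law of a random solution of \eqref{eq:driftless}. Hence $\mu_t(\Bx(r))\le\bar\nu(\Bx(Cr))\le Cr^Q$ for $t\le T$. By \eqref{eq:drop} and the continuity equation,
\[
\V(\nu_r)\le\int\phi_r\dd(\bar\nu-\nu_r)\le\int_0^T\!\!\int|\sigma^\top\nabla\phi_r|\dd\mu_t\dd t\le CTr^{2s-1+Q}.
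\]
By \eqref{eq:scales}, $T\ge cr$. So every steering time is at least $\min\{1,c\}\,r$, and $r\asymp\V(\nu_r)^{1/(2s+Q)}$.
\end{proof}

\section{Applications}\label{sec:examples}

\subsection{Two controls in any dimension}
Let $d\ge2$ and let $\bar\nu$ be uniform on the unit ball $\Omega$. Let $S$ be the shift matrix, $Se_j=e_{j+1}$ for $j<d$ and $Se_d=0$, and take
\[
X_1(x):=x,\qquad X_2(x):=e_1+Sx.
\]
Since $[X_1,X_2]=-e_1$ and $[e_j,X_2]=e_{j+1}$ for $j<d$, these fields are bracket generating. The field $X_1$ is transversal to $\partial\Omega$. For $|x|>1$ and $n=x/|x|$, the quotient defining $\alpha_*$ for $\F=\sigma\B$ is
\[
\frac{2|\sigma(x)^\top n|}{|x|-1}\ge\frac{2|x|}{|x|-1},
\]
with equality on the $e_d$-axis. Hence $\alpha_*=2$. By Theorem \ref{thm:global}, $\V$ is a Lyapunov function on all of $\prob_2(\R^d)$ with a positive linear rate.

We can add the nonlocal drift considered in \cite[Section 5]{CQ}, which follows \cite{AV}. Let $A$ be skew-symmetric, $B$ negative semidefinite, and
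\[
\F(x,\nu):=Ax+Bb_\nu+\sigma(x)\B,\qquad b_\nu:=\int z\dd\nu(z).
\]
The field $\bar v(y):=Ay$ preserves $\bar\nu$, so $\int\langle Ax,p\rangle\dd\pi_\nu=\int\langle Ay,\nabla\phi\rangle\dd\bar\nu=0$. Since $b_{\bar\nu}=0$, it follows that
\[
\D_\F(\nu)=\D_\sigma(\nu)-\langle Bb_\nu,b_\nu\rangle\ge\D_\sigma(\nu).
\]
Thus $\V$ is still a global Lyapunov function with a positive linear rate, and $\bar\nu$ is strongly asymptotically reachable. As $\langle Ax,n\rangle=0$, Theorem \ref{thm:local} shows that the optimal local rate is again $2$.

\begin{remark}\label{rmk:CQ}
Some control is needed here. If $\F(x,\nu)=\{Ax+Bb_\nu\}$, then $\delta_0$ is stationary and $\D_\F(\delta_0)=0<\V(\delta_0)$ for every absolutely continuous target. So $\V$ is not a Lyapunov function with a positive linear rate. In particular, the conclusion of the Gaussian example in \cite[Section 5]{CQ} cannot hold as stated.
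\end{remark}

\subsection{A crowd of unicycles}
On $\T^3$ let $X_1=(\cos2\pi x_3,\sin2\pi x_3,0)$ and $X_2=(0,0,1)$. These fields are equiregular with $s=2$ and $Q=4$. For every target density bounded above and below, Theorem \ref{thm:torus} gives
\[
\int|p|^{3/2}\dd\bar\nu\le C\,\D(\nu)\qquad\text{for all }\nu\in\prob(\T^3).
\]
Every descent trajectory reaches $\bar\nu$ within time $C\,W_2(\mu_0,\bar\nu)^{1/4}$, whether or not $\mu_0$ has a density. Both exponents are optimal.

\appendix

\section{Existence of descent trajectories}\label{app:descent}

\begin{proof}[Proof of Proposition \ref{prop:descent}]
Fix $\tau\in(0,1]$ and $t_j:=j\tau$. We build a random curve $\xi^\tau$, with time marginals $\mu^\tau_t$ and $\mu_0^\tau=\mu_0$. Given the curve up to time $t_j$, choose by gluing a random variable $\eta_j$ such that $(\xi^\tau_{t_j},\eta_j)$ has law $\pi_{\mu^\tau_{t_j}}$. Let $w_j$ be the selection used in \eqref{eq:euler} for $\nu=\mu^\tau_{t_j}$, and set
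\[
\xi^\tau_t:=\xi^\tau_{t_j}+(t-t_j)\,w_j(\xi^\tau_{t_j},\eta_j),\qquad t\in[t_j,t_{j+1}].
\]
We apply \eqref{eq:growth} and the discrete Gr\"onwall lemma, first to $\mm(\mu^\tau_{t_j})$ and then along each path. This gives $|\xi^\tau_t|+|\dot\xi^\tau_t|\le C_T(1+|\xi^\tau_0|)$ on $[0,T]$, with $C_T$ independent of $\tau$. Enlarging $C_T$, we get from \eqref{eq:euler}
\begin{equation}\label{eq:discrete}
\V(\mu^\tau_{t_{j+1}})\le\V(\mu^\tau_{t_j})-\tau\,\D_\F(\mu^\tau_{t_j})+C_T\tau^2\qquad\text{for }t_j\le T.
\end{equation}

The laws of $\xi^\tau$ are tight in $C([0,+\infty);\R^d)$. By Skorokhod's theorem we may assume that, along a sequence $\tau\to0$, $\xi^\tau\to\xi$ locally uniformly and almost surely. The limit satisfies the same pathwise bounds. These bounds give uniform square integrability, so $\mu_t^\tau\to\mu_t:=\mathrm{law}(\xi_t)$ in $W_2$, locally uniformly in $t$, and $\mu$ is locally Lipschitz.

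For $e\in\R^d$ and $t\in(t_j,t_{j+1})$ we have $\langle e,\dot\xi^\tau_t\rangle\le h(\xi^\tau_{t_j},\mu^\tau_{t_j},e)$. Integrating and passing to the limit, almost surely
\[
\langle e,\xi_b-\xi_a\rangle\le\int_a^bh(\xi_t,\mu_t,e)\dd t\qquad\text{for all }a\le b\text{ and all }e.
\]
Since $\F$ has closed convex values, $\dot\xi_t\in\F(\xi_t,\mu_t)$ for a.e.\ $t$. Let $v_t(x)$ be a jointly Borel version of $\E[\dot\xi_t\mid\xi_t=x]$. Then $(\mu,v)$ solves the continuity equation, and $v_t(x)\in\F(x,\mu_t)$ by convexity. Finally, summing \eqref{eq:discrete} and using the continuity of $\V$ and $\D_\F$, we obtain \eqref{eq:descent}.

On $\T^d$ the same construction applies to curves lifted to $\R^d$, with $y-x$ understood as $\nabla\phi(y)$.
\end{proof}

\section{Proof of the subelliptic inequality}\label{app:subell}

\begin{proof}[Proof of Theorem \ref{thm:subell}]
We may assume that the right-hand side of \eqref{eq:subell} is finite. Cutting off away from $\overline\Omega$, we may also assume that the $X_i$ have compact support. All constants are independent of $\phi$. We write $p:=\nabla\phi$, and $|E|$ for the Lebesgue measure of $E$.

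\emph{Step 1: horizontal paths inside $\Omega$.} Let $g$ be smooth, with $\Omega=\{g>0\}$ and $\nabla g\ne0$ on $\partial\Omega$. Set $Z:=\sum_i(X_ig)X_i$, so that $Zg=|\sigma^\top\nabla g|^2\ge0$. The boundary is noncharacteristic, so after multiplying $g$ by a constant there is $g_0>0$ with $Zg\ge1$ on $\{0<g\le g_0\}$. Hence
\begin{equation}\label{eq:inward}
g(e^{tZ}y)\ge\min\{g(y)+t,g_0\}>0\qquad\text{for }y\in\Omega,\ t\ge0.
\end{equation}

Let $\mathcal Y$ be the finite family of the brackets of length at most $s$ and their opposites. For each $Y\in\mathcal Y$, of length $k$, there is a fixed composition $\Phi_Y^t$ of at most $N=N(s)$ flows $e^{\pm tX_i}$ such that $\Phi_Y^t(y)=y+t^kY(y)+O(t^{k+1})$, uniformly in $y$ (cf.\ \cite{NSW,Je}). Fix
\[
a:=1+\max_{Y\in\mathcal Y}\|Yg\|_\infty,\qquad K:=a+N\max_i\|X_ig\|_\infty,
\]
and define
\[
\Psi_Y^t:=e^{-(Kt-at^k)Z}\circ\Phi_Y^t\circ e^{KtZ}.
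\]
Since the differential of $e^{-KtZ}$ is $I+O(t)$, Taylor's formula gives
\begin{equation}\label{eq:Psi}
\Psi_Y^t(y)=y+t^k(Y+aZ)(y)+O(t^{k+1}).
\end{equation}
For $t\le1$, the path from $y$ to $\Psi_Y^t(y)$ consists of at most $N+2$ arcs. Each arc has duration at most $Kt$ and is an integral curve of a field in $\mathcal X:=\{\pm X_1,\dots,\pm X_m,\pm Z\}$.

For small $t>0$, uniformly in $y\in\Omega$, this path stays in $\Omega$. Indeed, by \eqref{eq:inward} the first arc stays in $\Omega$ and ends where $g\ge Kt$. Along the arcs of $\Phi_Y^t$, $g$ drops by less than $Kt$. The endpoint lies in $\Omega$: if $g(y)\le g_0$, then $(Y+aZ)g(y)\ge1$ and $g(\Psi_Y^ty)\ge g(y)+t^k-O(t^{k+1})>0$; otherwise $g(\Psi_Y^ty)\ge g_0-O(t)>0$. The last arc lies on the forward $Z$-orbit of the endpoint, so it stays in $\Omega$ by \eqref{eq:inward}.

On $\T^d$ no cutoff and no function $g$ are needed. We take $Z:=0$ and $a=K=1$, and the remaining steps are unchanged.

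\emph{Step 2: a large gradient forces a drop along some arc.} By compactness there is $c_0>0$ such that $\min_{Y\in\mathcal Y}\langle Y(y),e\rangle\le-4c_0|e|$ for all $y\in\overline\Omega$ and $e\in\R^d$. Let
\[
G:=\{y\in\Omega:\ a|\langle Z,p\rangle|>c_0|p|\}.
\]
On $G$ we have $\min\{1,|p|\}^{2-1/s}\le|p|\le C|\sigma^\top p|$. It remains to estimate the integral over $\Omega\setminus G$.

Let $0<\lambda\le1$ and $r:=\lambda^{1/s}$. Let $y\in\Omega\setminus G$ satisfy \eqref{eq:semiconc} and $|p(y)|\ge\lambda$. Choose $Y\in\mathcal Y$, of length $k$, with $\langle Y+aZ,p\rangle\le-3c_0|p|$ at $y$. Take $t:=(\eps\lambda)^{1/k}$, so that $t\le\eps^{1/s}r$. For a small fixed $\eps>0$, Step 1 applies, $Kt\le r$, and \eqref{eq:semiconc} and \eqref{eq:Psi} give
\[
\phi(\Psi_Y^ty)-\phi(y)\le t^k(-3c_0+Ct)|p|+Ct^{2k}\le-2c_0\eps\lambda^2+C\eps^2\lambda^2\le-c_0\eps\lambda^2.
\]
Therefore $\phi$ drops by at least $\kappa r^{2s}$ along one of the arcs, where $\kappa:=c_0\eps/(N+2)$.

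For $X\in\mathcal X$, let $f_X:=|\langle X,\nabla\phi\rangle|$ at the points of $\Omega$ where $\phi$ is differentiable, and $f_X:=0$ elsewhere. Then $f_X\le C|\sigma^\top\nabla\phi|$ a.e.\ in $\Omega$. Define
\[
E_X(r):=\Big\{z:\ \int_0^rf_X(e^{\tau X}z)\dd\tau\ge\kappa r^{2s}\Big\}.
\]
By Fubini's theorem, for a.e.\ $z$ the orbit $e^{\tau X}z$ spends zero time at nondifferentiability points of $\phi$. Thus, apart from a null set, the initial point of an arc with the above drop belongs to the corresponding $E_X(r)$. For fixed $\lambda$, $Y$ and $l$, the map sending $y$ to the initial point of the $l$-th arc is a diffeomorphism, with Jacobian bounded above and below by positive constants. There are finitely many choices of $Y$ and $l$, so
\[
|\{y\in\Omega\setminus G:\ |p(y)|\ge r^s\}|\le C\sum_{X\in\mathcal X}|E_X(r)|,\qquad0<r\le1.
\]
Set $R_X(z):=\sup\{r\in[0,1]:z\in E_X(r)\}$. Since $\lambda^{2-1/s}=r^{2s-1}$, the layer cake formula yields
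\begin{equation}\label{eq:layer}
\int_{\Omega\setminus G}\min\{1,|p|\}^{2-1/s}\dd y\le C\sum_X\int_0^1r^{2s-2}|E_X(r)|\dd r\le C\sum_X\int R_X^{2s-1}\dd z.
\end{equation}

\emph{Step 3: covering along orbits.} Fix $X\in\mathcal X$. For a.e.\ $z$, the function $\tau\mapsto f_X(e^{\tau X}z)$ is integrable on $[0,2]$; fix such a $z$. For each $\tau\in[0,1]$ with $R_X(e^{\tau X}z)>0$, let
\[
J_\tau:=[\tau,\tau+R_X(e^{\tau X}z)]\subset[0,2].
\]
The supremum defining $R_X$ is attained, so $\int_{J_\tau}f_X(e^{tX}z)\dd t\ge\kappa|J_\tau|^{2s}$. By Vitali's lemma there is a countable disjoint subfamily $(J^i)_i$ such that each $J_\tau$ meets some $J^i$ with $|J_\tau|\le2|J^i|$. In that case $\tau$ belongs to the concentric interval of length $5|J^i|$. Consequently,
\[
\int_0^1R_X(e^{\tau X}z)^{2s-1}\dd\tau\le\sum_i5|J^i|\,(2|J^i|)^{2s-1}\le\frac{5\cdot2^{2s-1}}\kappa\int_0^2f_X(e^{\tau X}z)\dd\tau.
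\]
We integrate in $z$. The Jacobians of $e^{\tau X}$, $0\le\tau\le2$, are bounded above and below, hence
\[
\int R_X^{2s-1}\dd z\le C\int f_X\dd z\le C\int_\Omega|\sigma^\top\nabla\phi|\dd y.
\]
Together with \eqref{eq:layer} and the estimate on $G$, this proves \eqref{eq:subell}.
\end{proof}

\end{document}
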